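# A short convergence proof for a hybrid conjugate gradient method close to the memoryless BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yang proved that their hybrid conjugate gradient method HTTWYL, with the Wolfe line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$. They assumed a bounded level set, a Lipschitz gradient, and the divergence of $\sum_k\|d_k\|^{-2}$. We give a short proof that uses none of these three hypotheses: the objective need only be continuously differentiable and bounded below. A rank-one matrix formula for the search direction gives an angle condition. If the gradients stayed away from zero, the first Wolfe condition would then force the iterates to converge, while the second would forbid it.

**Keywords:** conjugate gradient; memoryless BFGS; Wolfe line search; angle condition; global convergence

**Mathematics Subject Classification:** 90C06, 90C30, 65K05

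## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a continuously differentiable objective $f$ with $\inf f>-\infty$. A conjugate gradient method moves from $x_k$ to $x_{k+1}=x_k+\alpha_kd_k$ along a search direction $d_k$. Write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For fixed $0<\rho<\sigma<1$, the step size $\alpha_k>0$ is required to meet the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\rho\alpha_kg_k^Td_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

The symbol $\|\cdot\|$ stands for the Euclidean norm and for the matrix norm it induces.

In 2006, Wei et al. [1] modified the Polak–Ribière–Polyak method by using a normalized gradient difference. In 2018, Li [2] derived a three-term direction from the memoryless Broyden–Fletcher–Goldfarb–Shanno (BFGS) update. In 2023, Kumam et al. [3] gave a hybrid version with a safeguarded denominator. In 2024, Zhang and Yang [4] combined these ideas in the HTTWYL method. Their main result [4, Theorem 2.1] states that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded, the gradient is Lipschitz continuous on it, and

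$$\sum_{k=0}^\infty\frac1{\|d_k\|^2}=+\infty. \tag{1.4}$$

Their proof follows the standard route for such methods. One proves sufficient descent, bounds $\alpha_k$ from below using the Lipschitz constant, deduces Zoutendijk's condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ [5], and compares this series with (1.4). Verifying (1.4) takes a further estimate of the directions. Some recent proofs for related methods, such as [6, Theorem 3.4], are brief because they quote the outcome of this route from Sugiki et al. [7, Lemma 3.1].

Arguments without a Lipschitz constant go back to Wolfe [8]. The closest one we know is due to Mannel [9, Theorems 4.10 and 4.11]. In 2024, he proved for a modified limited-memory BFGS method that $g_k\to0$ when the gradient is uniformly continuous on the level set, and that cluster points are stationary when it is merely continuous. He also noted that the latter result extends to other descent methods.

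We take this second approach. The contributions are as follows.

- We express the HTTWYL direction through one rank-one matrix of bounded norm. This gives the angle condition without estimating the conjugate parameters.
- We prove the conclusion of [4, Theorem 2.1] for every continuously differentiable $f$ that is bounded below. The proof needs no step size bound, no Zoutendijk condition, and no quoted convergence result.

The individual devices are known. Matrix forms of conjugate gradient directions appear in Shanno [10]. The square completed in Lemma 2.1 is the device of Hager and Zhang [11], also used in [4]. Inequality (2.6) is the descent condition of Absil et al. [12]. Showing that the iterates form a Cauchy sequence when the gradients stay away from zero is familiar from trust region theory [13]. What we add is their combination into a simpler proof for HTTWYL, with fewer hypotheses.

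Section 2 recalls the algorithm and gives the proof. Section 3 compares it with the earlier argument.

## 2. The algorithm and convergence analysis

Fix $\mu>0$ and $0\le\bar t<1$. We number the iterates from zero. The directions of [4] are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_ky_{k-1}^*\quad(k\ge1), \tag{2.1}$$

where $y_{k-1}^*=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}$,

$$\beta_k=\frac{g_k^Ty_{k-1}^*}{\eta_k}-\frac{\|y_{k-1}^*\|^2\,g_k^Td_{k-1}}{\eta_k^2},\qquad \gamma_k=t_k\frac{g_k^Td_{k-1}}{\eta_k}, \tag{2.2}$$

and

$$\eta_k=\max\big\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ \mu\|d_{k-1}\|\|y_{k-1}^*\|,\ d_{k-1}^Ty_{k-1},\ -d_{k-1}^Tg_{k-1},\ \|g_{k-1}\|^2\big\}.$$

In [4], $t_k$ is the projection of $y_{k-1}^{*T}(y_{k-1}-s_{k-1})/\|y_{k-1}^*\|^2$ onto $[0,\bar t]$. We allow any $t_k\in[0,\bar t]$, which also covers the case $y_{k-1}^*=0$.

**Algorithm 1 (HTTWYL [4])**

- **Step 0:** Choose $x_0\in\mathbb R^n$ and a tolerance $\varepsilon\ge0$. Put $k=0$.
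- **Step 1:** Terminate if $\|g_k\|\le\varepsilon$.
- **Step 2:** Form $d_k$ from (2.1) and (2.2).
- **Step 3:** Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2) and (1.3).
- **Step 4:** Increase $k$ by one and return to Step 1.

Whenever $d_k$ is formed, $g_0,\dots,g_k$ are nonzero. In particular, $\eta_k\ge\|g_{k-1}\|^2>0$ for $k\geq 1$. We first show that the angle between $d_k$ and $-g_k$ is uniformly acute.

**Lemma 2.1.** *Let $c_1=1-(1+\bar t)^2/4>0$ and $c=c_1(1+1/\mu)^{-2}$. Every direction formed by Algorithm 1 is nonzero and satisfies*

$$-g_k^Td_k\ge c\,\|g_k\|\,\|d_k\|. \tag{2.3}$$

*Proof.* The case $k=0$ holds because $c\le1$. For $k\ge1$, put $A=y_{k-1}^*d_{k-1}^T/\eta_k$. Then $\|A\|=\|y_{k-1}^*\|\|d_{k-1}\|/\eta_k\le1/\mu$. The formulas (2.2) say that $\beta_kd_{k-1}=A^Tg_k-A^TAg_k$ and $\gamma_ky_{k-1}^*=t_kAg_k$. Thus

$$d_k=-(I-t_kA-A^T+A^TA)\,g_k,\qquad\text{and so}\qquad\|d_k\|\le(1+1/\mu)^2\|g_k\|. \tag{2.4}$$

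With $\tau=(1+t_k)/2$, the same formula gives

$$-g_k^Td_k=(1-\tau^2)\|g_k\|^2+\|Ag_k-\tau g_k\|^2\ge c_1\|g_k\|^2>0.$$

Hence $d_k\ne0$, and (2.3) follows from the bound in (2.4). ■

**Theorem 2.1.** *Let $f$ be continuously differentiable and bounded below. If Algorithm 1 generates an infinite sequence $\{x_k\}$, then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.5}$$

*In particular, the algorithm terminates whenever $\varepsilon>0$.*

*Proof.* By (1.2) and (2.3),

$$f(x_k)-f(x_{k+1})\ge\rho c\,\|g_k\|\,\|x_{k+1}-x_k\|. \tag{2.6}$$

By (1.3) and (2.3), $(g_{k+1}-g_k)^Td_k\ge(1-\sigma)c\|g_k\|\|d_k\|$, so the Cauchy–Schwarz inequality gives

$$\|g_{k+1}-g_k\|\ge(1-\sigma)c\,\|g_k\|. \tag{2.7}$$

Suppose that $\|g_k\|\ge\zeta>0$ for all large $k$. Since $f$ is bounded below, summing (2.6) gives $\sum_k\|x_{k+1}-x_k\|<\infty$. Hence $\{x_k\}$ converges, and so does $\{g_k\}$ by continuity. The left side of (2.7) therefore tends to zero, while its right side is eventually at least $(1-\sigma)c\zeta>0$. This contradiction proves (2.5). ■

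Theorem 2.1 contains [4, Theorem 2.1], since its hypotheses on $f$ are the standing hypotheses of that paper. The proof of the main result is now complete. The rest of this section explains the role of the discarded hypotheses, namely (1.4) and the following two.

**Assumption 1.** The set $D=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** For some $L>0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in D$.

**Corollary 2.1.** *For an infinite sequence as in Theorem 2.1, condition (1.4) always holds. If either Assumption 1 or Assumption 2 holds, then $\|g_k\|\to0$.*

*Proof.* By (2.4) and (2.5), $\liminf_k\|d_k\|=0$, which gives (1.4).

By (2.6), the iterates lie in $D$, and $f(x_k)$ decreases to a finite limit. Either assumption makes $g$ uniformly continuous on the closed set $D$. Suppose that $\|g_k\|\ge\zeta>0$ along a subsequence. Along it, (2.6) gives $x_{k+1}-x_k\to0$, and hence $g_{k+1}-g_k\to0$. This contradicts (2.7). ■

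**Remark 2.1.** Under the hypotheses of Theorem 2.1 alone, the lower limit cannot be replaced by a limit. Take $n=1$, $\varepsilon=0$ and $\delta_j=2^{-j-1}$ for $j\ge0$. Prescribe

$$x_{2j}=j,\quad x_{2j+1}=j+1+\delta_j,\quad g_{2j}=-\delta_j,\quad g_{2j+1}=1,\quad f(x_k)=\sum_{i\ge k}|g_is_i|<\infty.$$

The points $x_k$ are distinct and have no finite cluster point. Define $f$ by cubic Hermite interpolation between neighboring points on the real line, and extend it affinely with slope $-1/2$ for $x\le0$. Then $f$ is continuously differentiable. It is bounded below because the prescribed values, the slopes and the gaps between neighboring points are bounded.

By Lemma 2.1, $d_k$ has the sign of $-g_k$, which is the sign of $s_k$. So we may take $\alpha_k=s_k/d_k>0$. Condition (1.2) holds because $f(x_k)-f(x_{k+1})=-g_ks_k>0$, and (1.3) holds because $g_{k+1}d_k>0$. Thus $\{x_k\}$ is a run of Algorithm 1 in which $g_k=1$ for every odd $k$.

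## 3. Conclusions

We have shown that HTTWYL with the Wolfe line search either terminates or satisfies $\liminf_k\|g_k\|=0$, for every continuously differentiable objective that is bounded below.

The shortest earlier proof of [4, Theorem 2.1] known to us is obtained from the one in [4] by deleting its estimates of $\beta_k$, $\gamma_k$ and $\|d_k\|$, which are unnecessary once (1.4) is assumed. What remains is sufficient descent, the Lipschitz bound on the step size, Zoutendijk's condition, and the comparison with (1.4). Our proof keeps the completed square behind sufficient descent. It replaces the other three steps with a norm bound read off from (2.4) and the fact that a path of finite length converges. Each Wolfe condition is used once, and the bounded level set, the Lipschitz constant and condition (1.4) never enter.
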